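# A Steering Theorem for Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the random vector $X\in\mathbb R^D$ is spread over many directions. Most of its linear projections into $\mathbb R^d$ are then close to a scale-mixture of spherical Gaussians, but the error of a random projection can be of order $D^{-1/2}$. We determine how much better the *best* projection is. For $d=1$, its Wasserstein error is $\widetilde O(1/D)$. For every fixed $d$, its Kolmogorov error is $\widetilde O(D^{-2/3})$, with no moment assumptions. Both exponents are optimal. We also obtain a polynomial improvement on the random rate for balls. The projection is the endpoint of a Brownian motion steered to hold chosen statistics in place.

## 1 Introduction

Let $X\in\mathbb R^D$ be a random vector with $\mathbb P[X=0]=0$, and write $R=\|X\|/\sqrt D$ and $U=X/\|X\|$. For a $d\times D$ matrix $\Theta$, let $F_\Theta$ be the distribution of
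$$\frac1{\sqrt D}\,\Theta X=R\,\Theta U .$$
Let $\overline F$ be the distribution of $RZ$, where $Z\sim N(0,I_d)$ is independent of $X$. This is a scale-mixture of spherical Gaussians. Its mixing law, the distribution of $R$, is called the *profile* of $X$.

Dasgupta, Hsu and Verma (2006) showed that if $\Theta$ has independent standard normal entries and $X$ has bounded eccentricity, then $F_\Theta$ and $\overline F$ agree on all balls to within about $(d^2/D)^{1/4}$. However this bound is sharpened, it cannot pass $D^{-1/2}$, since a random projection of the cross-polytope already fluctuates by that much. We ask what happens when $\Theta$ may be chosen.

We measure the spread of $X$ by its *effective dimension*
$$N=N(X)=1\big/\big\|\mathbb E[UU^T]\big\|_{op}\in[1,D].$$
If $\lambda_{max}$ is the largest eigenvalue of $\mathbb E[XX^T]$, then splitting on the event $R<\sigma$ gives
$$\frac1N\le\frac{\lambda_{max}}{\sigma^2D}+\mathbb P[R<\sigma]\qquad\text{for every }\sigma>0.\tag{1}$$
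Thus $D/N$ plays the role of eccentricity, and it is defined even when $X$ has no moments.

Our upper bounds are Theorems 6 and 10. With $\widetilde O$ hiding logarithms and constants that depend on $d$, they say that each of the following holds for some $\Theta$:
$$W_1(F_\Theta,\overline F)\le\widetilde O\Big(\sqrt{\lambda_{max}/(DN)}\Big)\qquad(d=1),\tag{2}$$
$$\sup_{\text{boxes }B}|F_\Theta(B)-\overline F(B)|\le\widetilde O\big(N^{-2/3}\big),\tag{3}$$
$$\sup_{\text{balls }B}|F_\Theta(B)-\overline F(B)|\le\widetilde O\big(N^{-(d+1)/(2d+1)}\big).\tag{4}$$
Here $W_1$ is the Wasserstein distance. Boxes are axis-parallel, so the left side of (3) is the Kolmogorov distance up to a factor $2^d$.

For isotropic data with $N$ of order $D$, the rate in (2) is $1/D$, and the cross-polytope shows that this is optimal. One might expect $1/D$ in (3) as well. However, Theorem 8 gives a distribution with $N$ of order $D$ for which *every* $\Theta$ has error $\Omega(D^{-2/3})$. So the exponent in (3) is optimal in every dimension $d$, and that in (4) is optimal for $d=1$.

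We do not determine the exponent for balls when $d\ge2$. Also, the example in Theorem 8 has a very wide profile and concerns the target $\overline F$. We do not know the Kolmogorov exponent for data on a sphere, or when any scale-mixture is allowed as the target.

### Implications

Dasgupta, Hsu and Verma proposed projection as a preprocessing step that makes data look Gaussian to algorithms which only measure simple regions. Our results show that a projection fitted to the data does this polynomially better than a random one. Theorem 4 gives the cost: any $K$ statistics can be held at their Gaussian values with error $\widetilde O(K/N)$, and other statistics then fluctuate only through the part that those $K$ fail to approximate.

There is also a consequence in the spirit of Dvoretzky's theorem. Since we choose the map, eccentricity can be removed by a change of coordinates. Hence *every* distribution with a density on $\mathbb R^D$ has a $d$-dimensional linear image within $\widetilde O(D^{-2/3})$ of a Gaussian scale-mixture in Kolmogorov distance (Corollary 7).

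### Previous work

The study of typical projections goes back to Sudakov (1978) and Diaconis and Freedman (1984). Quantitative versions include Bobkov (2003), Meckes (2012) and Reeves (2017). For $d=1$, Bobkov, Chistyakov and Götze (2018) obtained the Kolmogorov rate $(\log D)/\sqrt D$ under covariance and thin-shell bounds.

Rates near $1/D$ are known under further structure:

- independent coordinates (Klartag and Sodin, 2012);
- symmetry and a variance bound for all quadratic forms (Bobkov, Chistyakov and Götze, 2020);
- log-concavity (Hu, 2026, for $W_1$; Klartag, 2026, for the Kolmogorov distance).

In these cases a random direction works. We know of no earlier Gaussian approximation beyond $D^{-1/2}$ for general distributions.

The closest existence theorem is due to Klartag (2010). Following a question of Gromov, he proved that every absolutely continuous measure in high dimension has a nearly radial marginal. He makes $\mathbb E[UU^T]$ nearly scalar and then projects at random, and we borrow the first of these steps. Radial symmetry leaves the law of the radius free, and for $d=1$ it asks only for evenness. The opposite problem, of finding non-Gaussian projections of a Gaussian sample, is studied by Huang, Sellke and Sun (2026).

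Our method comes from discrepancy theory. Moving orthogonally to a few constraints is the idea of Beck and Fiala (1981), and Bansal (2010) and Lovett and Meka (2015) did so with random walks. Controlled diffusions of Gaussian measures appear in stochastic localization (Eldan, 2013; Klartag, 2018). The decompositions into cells in Section 3.5 are standard in geometric discrepancy (Matoušek, 1999). Our constraints are nonlinear in $\Theta$, so they drift even when the walk is orthogonal to their gradients. The new points are that this drift costs only about $1/N$ per constraint, and that the cost is unavoidable.

## 2 Examples

### 2.1 Discrete distributions

Let $X$ be uniform on the cross-polytope $\{\pm\sqrt De_i\}$. Then $N=D$, $\lambda_{max}=1$ and $\overline F=N(0,I_d)$.

For Gaussian $\Theta$, the mass that $F_\Theta$ gives to a centered ball or box is a binomial proportion with $D$ trials, so it fluctuates on the scale $D^{-1/2}$. For $d=1$ the mean of $|y|$ under $F_\Theta$ fluctuates on the same scale, so $W_1$ is typically $\Omega(D^{-1/2})$ too.

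This example also shows that (2) is sharp. For $d=1$ and any $\Theta$, the law $F_\Theta$ has at most $2D$ atoms. The standard normal density is below $1/2$, so at least half its mass lies at distance $1/(4D)$ or more from every atom. Therefore
$$W_1(F_\Theta,\overline F)\ge\frac1{8D}\qquad\text{for all }\Theta .$$

A good projection of the cross-polytope is easy to write down, because its $D$ axes can be placed separately. Bound (2) gives the same accuracy, up to logarithms, for every isotropic point set on the sphere of radius $\sqrt D$, however many linear dependencies it has.

### 2.2 Thin-shell distributions

Suppose $\mathbb E[XX^T]=I_D$ and $\operatorname{Var}\|X\|^2=O(D)$. Then $N=\Omega(D)$ by (1) and Chebyshev's inequality. For $d=1$, the mixture $\overline F$ is within $O(1/D)$ of $N(0,1)$ in both the Wasserstein and Kolmogorov distances (Bobkov, Chistyakov and Götze, 2018, inequality (4.2)). So some linear functional of $X$ is within $\widetilde O(1/D)$ of the standard normal in $W_1$.

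For instance, let $X$ list an orthonormal basis of the spherical harmonics of degree $n$, evaluated at a random point of $S^2$. Then $\|X\|^2=D=2n+1$. Some harmonic of degree $n$ therefore has a value distribution within $\widetilde O(1/n)$ of the standard normal in $W_1$.

### 2.3 Data on many scales

Let $K=\lceil D^{1/3}\rceil$, and let $P$ be the orthogonal projection onto the first $K$ coordinates. Consider the following Gaussian vectors and weights:
$$\begin{aligned}
X_j&\sim N(\sqrt K e_j,\,I_D),& p_j&=1/(3K)\qquad(1\le j\le K),\\
X_{K+1}&\sim N(0,\,I_D),& p_{K+1}&=1/3,\\
X_{K+2}&\sim N(0,\,I_D+P),& p_{K+2}&=1/3 .
\end{aligned}$$
Draw $J$ according to the weights and set
$$X=\Lambda^JX_J,\tag{5}$$
where $\Lambda$ is so large that intervals can examine the components separately.

Take $d=1$ and write $\theta$ for $\Theta$. The first $K$ components look symmetric only if $\theta_1,\dots,\theta_K$ are small: coordinates of order one cause an error of about $1/\sqrt{KD}$. But if these coordinates are small, the last two components have almost equal projected variances, whereas $\overline F$ requires a gap of $K/D$. Both errors are of order $D^{-2/3}$. Section 3.6 makes this precise.

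## 3 Proof

### 3.1 Preliminaries

We identify $d\times D$ matrices with vectors in $\mathbb R^{dD}$, and write $\|\cdot\|$ for the Euclidean norm. The symbols $\mathbb E,\mathbb P$ refer to $X$ and $Z$ with $\Theta$ fixed, while $\mathbb E_\Theta,\mathbb P_\Theta$ refer to the random construction of $\Theta$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Constants $c,C$ are universal, $C_d$ depends only on $d$, and all may change from line to line.

Balls and boxes are closed and bounded. By monotone limits, the supremum over boxes is unchanged if arbitrary products of intervals are admitted. Likewise, the supremum over balls dominates the supremum over halfspaces.

A *test function* is a bounded Borel function $f:(0,\infty)\times\mathbb R^d\to\mathbb R$. For $0\le t<1$ we always write $s=1-t$, and define
$$H_t(f;\Theta)=\mathbb E f\big(R,\ \Theta U+\sqrt s\,Z\big),\qquad \overline H(f)=H_0(f;0)=\mathbb Ef(R,Z).$$
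Gradients and Hessians are taken in $\Theta$.

### 3.2 Overview

A Gaussian matrix is the endpoint of a Brownian motion $\Theta_t$. Along that path, $H_t(f;\Theta_t)$ is the conditional expectation of the final value of the statistic $f$. It starts at exactly the desired value, and we want to keep it there.

1. We damp the Brownian motion along the gradients of $K$ chosen statistics. This almost removes their fluctuations.
2. Damping introduces a drift, which is a trace of the Hessian over the damped directions. The Hessian has norm at most $1/(Ns)$, so the total drift is $\widetilde O(K/N)$.
3. A statistic within mean square $v$ of the span of the chosen ones fluctuates by $\widetilde O(\sqrt{v/N})$. Balancing the two errors gives (3) and (4).
4. For (2), we hold all half-lines in place. At time $t$ this requires only about $s^{-1/2}$ directions, and each costs about $s^{-1/2}/D$ per unit time in $W_1$. The integral of the product is $\widetilde O(1/D)$.

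We use the following standard inequality (Revuz and Yor, 1999, Chapter IV).

**Theorem 1 (Martingale bound)** *Let $M$ be a continuous martingale with $M_0=0$ and quadratic variation $\langle M\rangle$. For $x,q>0$, the probability that $M_t\ge x$ and $\langle M\rangle_t\le q$ for some $t$ is at most $e^{-x^2/2q}$.*

### 3.3 A steered Brownian motion

**Lemma 2** *For a test function $f$, the function $H_t(f;\Theta)$ is smooth for $t<1$ and satisfies $\partial_tH_t+\frac12\Delta H_t=0$. Moreover,*
$$\|\nabla H_t(f)\|^2\le\frac{H_t(f^2)}{Ns},\qquad\|\nabla^2H_t(f)\|_{op}\le\frac{\|f\|_\infty}{Ns}.$$

*Proof.* For fixed $r$, the function $z\mapsto\mathbb Ef(r,z+\sqrt sZ)$ solves the backward heat equation on $\mathbb R^d$. For a unit vector $u$, composition with $\Theta\mapsto\Theta u$ commutes with the Laplacian. All derivatives are bounded uniformly in $(r,u)$ when $s$ is bounded below, so we may average over $X$.

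For a matrix $A$, differentiating the Gaussian density gives
$$\langle\nabla H_t(f),A\rangle=s^{-1/2}\,\mathbb E\big[f\cdot\langle Z,AU\rangle\big],$$
$$\nabla^2H_t(f)[A,A]=s^{-1}\,\mathbb E\big[f\cdot(\langle Z,AU\rangle^2-\|AU\|^2)\big],$$
where $f$ is evaluated at $(R,\Theta U+\sqrt sZ)$. By the definition of $N$, we have $\mathbb E\|AU\|^2\le\|A\|^2/N$. The first bound follows by Cauchy–Schwarz, and the second from $\mathbb E|Z_1^2-1|=4\varphi(1)<1$. ∎

Fix $T<1$. Let $\Gamma(t,\Theta)$ be a positive semidefinite $dD\times dD$ matrix that is bounded, continuous, and uniformly Lipschitz in $\Theta$ for $t\le T$. Put
$$Q=(I+\Gamma)^{-1/2},\qquad\Pi=I-Q^2=Q\Gamma Q .$$
Then $0\preceq\Pi\preceq I$ and $\Pi\preceq\Gamma$, and $\Pi$ has the same rank as $\Gamma$.

Let $\Xi_t$ be a standard Brownian motion in $\mathbb R^{dD}$. Since $Q$ is bounded and Lipschitz, the equation
$$d\Theta_t=Q(t,\Theta_t)\,d\Xi_t,\qquad\Theta_0=0,$$
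has a strong solution on $[0,T]$. We call it the *walk steered by $\Gamma$*. In both of our applications, $\Gamma$ is a sum or integral of matrices $\nabla H_t(g)\nabla H_t(g)^T$, so Lemma 2 supplies the required regularity.

**Lemma 3** *For every test function $f$ and $t\le T$,*
$$H_t(f;\Theta_t)=\overline H(f)+M_t(f)-\frac12\int_0^t\operatorname{tr}\big(\Pi\,\nabla^2H_\tau(f)\big)\,d\tau,\tag{6}$$
*where $M(f)$ is a continuous martingale, linear in $f$, with $M_0(f)=0$ and*
$$\langle M(f)\rangle_t=\int_0^t\|Q\nabla H_\tau(f)\|^2d\tau .$$
*For each unit vector $u$, every coordinate of $\Theta_tu$ has second moment at most $1$, and exceeds $x>0$ in absolute value with probability at most $2e^{-x^2/2}$.*

*Proof.* Itô's formula gives the drift $\partial_tH_t+\frac12\operatorname{tr}(Q^2\nabla^2H_t)$. By Lemma 2 this equals $-\frac12\operatorname{tr}(\Pi\nabla^2H_t)$. Since $Q\preceq I$, every coordinate of $\Theta_tu$ is a martingale with quadratic variation at most $1$. This gives the moment bound, and Theorem 1 gives the tail bound. ∎

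### 3.4 Holding statistics in place

**Theorem 4 (Steering)** *Let $V$ be a linear space of test functions of dimension at most $K$. Let $f_1,\dots,f_m$ be test functions and $g_1,\dots,g_m\in V$, with*
$$|f_i|\le1,\qquad|f_i-g_i|\le1,\qquad\overline H\big((f_i-g_i)^2\big)\le v .$$
*Suppose $L=\ln\frac1{1-T}\ge1$, and put $\ell=\ln(16m)$. Then some $\Theta$ satisfies $\mathbb E\|\Theta U\|^2\le2d$ and*
$$\max_i|H_T(f_i;\Theta)-\overline H(f_i)|\le C\left(\frac{(K+\ell)L}N+\sqrt{\frac{v\ell L}N}\right).$$

*Proof.* Run the walk steered by
$$\Gamma=N^2\sum_{i=1}^m\nabla H_t(g_i)\nabla H_t(g_i)^T .$$

*The drift.* The map $g\mapsto\nabla H_t(g)$ is linear, so $\Gamma$ has rank at most $K$ and $\operatorname{tr}\Pi\le K$. By Lemma 2, whenever $|f|\le1$, the last term of (6) is at most
$$\beta=\frac{KL}{2N}$$
in absolute value, at all times.

*The martingale of $g_i$.* Since $Q\Gamma Q\preceq I$, we have $\|Q\nabla H_t(g_i)\|\le1/N$. By Theorem 1, $|M_T(g_i)|\le\sqrt{2\ell}/N$ except with probability $2e^{-\ell}$.

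*The martingale of $f_i-g_i$.* Put $h=(f_i-g_i)^2$ and
$$b=2(v+\beta)+8\ell L/N .$$
We first show that $H_t(h;\Theta_t)$ is unlikely to reach $b$. Since $h^2\le h$, Lemma 2 gives $\langle M(h)\rangle_t\le bL/N$ up to the first time it does so. At that time, (6) forces $M_t(h)\ge b-v-\beta\ge b/2$. By Theorem 1 this has probability at most $e^{-bN/(8L)}\le e^{-\ell}$.

If $b$ is not reached, Lemma 2 gives $\langle M(f_i-g_i)\rangle_T\le bL/N$. Hence
$$|M_T(f_i-g_i)|\le\sqrt{2b\ell L/N}$$
except with total probability $3e^{-\ell}$.

*Conclusion.* Summed over $i$, the exceptional events have probability at most $5me^{-\ell}=5/16$. By Lemma 3 and Markov's inequality, the event $\mathbb E\|\Theta_TU\|^2>2d$ has probability at most $1/2$. So with probability at least $3/16$, none of these events occurs. Then (6) gives
$$|H_T(f_i;\Theta_T)-\overline H(f_i)|\le\beta+\frac{\sqrt{2\ell}}N+\sqrt{\frac{2b\ell L}N}\qquad\text{for all }i.$$
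Substituting $b$ and using $2\sqrt{\beta\ell L/N}\le\beta+\ell L/N$ finishes the proof. ∎

### 3.5 Uniform bounds for boxes and balls

We now remove the smoothing and pass from finitely many statistics to a whole class of sets.

**Lemma 5** *Let $N\ge2$, and let $\mathcal C$ be the class of boxes or the class of balls in $\mathbb R^d$. Suppose there are at most $K$ Borel sets, called cells, such that every $B\in\mathcal C$ contains a disjoint union $B'$ of cells with $\overline F(B\setminus B')\le v$. Then some $\Theta$ satisfies*
$$\sup_{B\in\mathcal C}|F_\Theta(B)-\overline F(B)|\le C_d\ln N\left(\frac{K+\ln N}N+\sqrt{\frac vN}\right).$$

*Proof.* Take $T=1-N^{-3}$. Let $B_\rho$ be obtained from $B$ by increasing its radius by $\rho$, or by moving each face outward by $\rho$. For negative $\rho$ it may be empty. Define
$$f_B^\pm(r,z)=\mathbf 1\big(rz\in B_{\pm r/N}\big).$$
If $\|Z\|\le\sqrt N$, smoothing moves the point $R\Theta U$ by at most $R/N$. Since $\mathbb P[\|Z\|>\sqrt N]\le d/N$, every $\Theta$ satisfies
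$$H_T(f_B^-;\Theta)-\frac dN\le F_\Theta(B)\le H_T(f_B^+;\Theta)+\frac dN .\tag{7}$$

For fixed $r$, the functions $f_B^\pm$ differ only within distance $1/N$ of a sphere or of $2d$ hyperplanes. The Gaussian surface area of a convex set is at most $4d^{1/4}$ (Ball, 1993), so
$$\overline H(f_B^-)\le\overline F(B)\le\overline H(f_B^+)\le\overline H(f_B^-)+C_d/N .\tag{8}$$

Next we choose a finite subfamily. Let $\pi$ be the product of the profile and the uniform distribution on $\{\|z\|\le\sqrt N\}$. Each $f_B^\pm$ is defined by at most $2d$ polynomial inequalities of degree at most four in $(r,z)$. These indicators therefore form a class of VC dimension at most $C_d$. Under any probability measure, such a class has an $L^1$ net of radius $\delta\le1/2$ with at most $\delta^{-C_d}$ members (Dudley, 1978). Take a net $f_1,\dots,f_m$ in $L^1(\pi)$ with $\delta=N^{-2d-1}$, so that $\ln(16m)\le C_d\ln N$.

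Let $V$ be spanned by the functions $\mathbf 1(rz\in A)$, where $A$ is a cell. If $f_i=f_B^\pm$, take $g_i=\mathbf 1(rz\in B')$. By (8), $\overline H((f_i-g_i)^2)\le v+C_d/N$. Theorem 4 now gives a matrix $\Theta$ with $\mathbb E\|\Theta U\|^2\le2d$ for which every $|H_T(f_i;\Theta)-\overline H(f_i)|$ obeys the claimed bound.

It remains to extend this bound from the net. Given $R$, the vector $\Theta U+N^{-3/2}Z$ has density at most $N^{3d/2}$. Its unconditional second moment is at most $3d$. Thus, for $0\le h\le1$,
$$H_T(h;\Theta)\le C_dN^{2d}\int h\,d\pi+\frac{3d}N ,$$
and the same holds for $\overline H(h)$. Replacing $f_B^\pm$ by its nearest net point therefore changes both quantities by at most $C_d/N$. Now apply (7) and (8). ∎

**Theorem 6** *Let $X\in\mathbb R^D$ have $\mathbb P[X=0]=0$ and effective dimension $N\ge2$. For every $d\ge1$, there is a $d\times D$ matrix $\Theta$ with*
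$$\sup_{\text{boxes }B}|F_\Theta(B)-\overline F(B)|\le C_d\,N^{-2/3}(\ln N)^{1+2d/3},$$
*and there is one with*
$$\sup_{\text{balls }B}|F_\Theta(B)-\overline F(B)|\le C_d\,N^{-(d+1)/(2d+1)}\ln N .$$

*Proof.* In each case we construct cells for Lemma 5.

*Boxes.* The coordinates of $\overline F$ share a continuous, strictly increasing distribution function. Applying it to each coordinate carries boxes to boxes, and carries $\overline F$ to a measure on the unit cube with uniform marginals. We work in the cube.

Let $n=\lceil\log_2N\rceil$. A *dyadic box* is a product of half-open dyadic intervals of length at least $2^{-n}$. Every interval contains a disjoint union of at most $2n$ such intervals that misses length at most $2/N$. So every box contains a disjoint union of at most $(2n)^d$ dyadic boxes that misses mass at most $2d/N$.

Take as cells the dyadic boxes of mass at least $\alpha$. There are $(n+1)^d$ shapes, and dyadic boxes of one shape are disjoint. Discarding the lighter boxes from each decomposition, we may take
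$$K=\frac{(n+1)^d}\alpha,\qquad v=(2n)^d\alpha+\frac{2d}N .$$
With $\alpha=(n^d/N)^{1/3}$, both $K/N$ and $\sqrt{v/N}$ are at most $C_dn^{2d/3}N^{-2/3}$.

*Balls.* Under $\overline F$, the radius has a continuous distribution and is independent of the direction, which is uniform. Divide the radii into $k$ intervals of equal probability. Divide the unit sphere into at most $C_dk^{d-1}$ pieces of angular diameter at most $1/k$. The products are our cells, so $K\le C_dk^d$. Let $B'$ be the union of the cells inside $B$. We claim that $v=C_d/k$ suffices.

For $d=1$, at most two cells meet both $B$ and its complement, and the claim follows. For $d\ge2$, let the center of $B$ be a nonnegative multiple of the unit vector $e$. The directions $\omega$ with $\rho\omega\in B$ form a cap about $e$. Call its angular radius $a(\rho)\in[0,\pi]$, with $a(\rho)=0$ if the cap is empty.

A ray meets $B$ in an interval, so $\{\rho:a(\rho)\ge x\}$ is an interval for each $x\in(0,\pi]$. At most two radial intervals meet both this set and its complement. Integrating over $x$ shows that the oscillations $o_1,\dots,o_k$ of $a$ on the radial intervals sum to at most $2\pi$.

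In the $j$th shell, all cells that meet both $B$ and its complement lie in a range of angles from $e$ of length $o_j+2/k$. The angle from $e$ has density at most $C_d$. Therefore
$$\overline F(B\setminus B')\le\frac{C_d}k\sum_{j=1}^k\Big(o_j+\frac2k\Big)\le\frac{C_d}k .$$
Taking $k=\lceil N^{1/(2d+1)}\rceil$ gives the stated bound. ∎

**Corollary 7** *Let $X$ have a density on $\mathbb R^D$, with $D\ge2$. Then there is an invertible matrix $A$ such that Theorem 6 holds for $AX$ with $N=D$. In particular, some linear image of $X$ in $\mathbb R^d$ is within $C_dD^{-2/3}(\ln D)^{1+2d/3}$, on all boxes, of a scale-mixture of nondegenerate spherical Gaussians.*

*Proof.* Suppose a probability measure on the sphere gives mass less than $\dim(E)/D$ to every nonzero proper subspace $E$. Then its image under some map $u\mapsto Au/\|Au\|$, with $A$ invertible, has second moment matrix $I_D/D$ (Böröczky, Lutwak, Yang and Zhang, 2015). The law of $U$ gives such subspaces no mass, so we obtain $N(AX)=D$. ∎

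### 3.6 The exponent 2/3 is optimal

**Theorem 8** *For all sufficiently large $D$, there is a random vector $X\in\mathbb R^D$ with a density, finite moments of all orders and $N\ge cD$, such that for every $d$ and every $d\times D$ matrix $\Theta$,*
$$\sup_B|F_\Theta(B)-\overline F(B)|\ge cD^{-2/3}.$$
*This holds both for boxes and for balls.*

*Proof.* Take $X$ as in (5), and write $R_j=\|X_j\|/\sqrt D$. Each $R_j^2$ has mean at least $1$ and variance $O(1/D)$. Also $\mathbb E[X_JX_J^T]\preceq2I_D$. Since $X$ and $X_J$ have the same direction, (1) applied to $X_J$ with $\sigma^2=1/2$ gives $N\ge cD$.

Slabs are limits of boxes and differences of halfspaces. So it suffices to treat $d=1$ and arbitrary intervals. Fix $\theta\in\mathbb R^D$, and let $\epsilon$ be the supremum of $|F_\theta(I)-\overline F(I)|$ over intervals $I$. We may assume $\epsilon\le D^{-2/3}$.

Put $a=\|\theta\|^2/D$ and $b=\|P\theta\|^2/D\le a$. The variables $Y_j=\langle\theta,X_j\rangle/\sqrt D$ have the laws
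$$Y_j\sim N\big(\theta_j\sqrt{K/D},\,a\big)\quad(j\le K),\qquad Y_{K+1}\sim N(0,a),\qquad Y_{K+2}\sim N(0,a+b).$$
Choose $\Lambda>1$, depending only on $D$, so that each of the following events has probability at most $1/(2D)$ for every $j$:

- $|R_jZ|\notin(\Lambda^{-1/2},\Lambda^{1/2})$;
- $|Y_j|\ge\Lambda^{1/2}$, for any $\theta$ with $a\le4$;
- $|Y_j|\le\Lambda^{-1/2}$, for any $\theta$ with $a\ge1/8$.

This is possible because the means and variances of the $Y_j$ are bounded when $a\le4$, and their densities are bounded when $a\ge1/8$.

*Step 1: $1/8\le a\le4$.* Consider the mass outside $[-\Lambda^{K+2},\Lambda^{K+2}]$. Under $\overline F$ it is $\frac13\mathbb P[|Z|>1]+o(1)$ as $D\to\infty$. Under $F_\theta$ it is at least $\frac13\mathbb P[|Z|>1/2]$ if $a>4$, and at most $\frac13\mathbb P[|Z|>2]+1/D$ if $a<1/8$. Either case contradicts $\epsilon\le D^{-2/3}$.

*Step 2: separating the components.* Let $I\subseteq(0,\infty)$ be an interval. Testing on $\Lambda^j\big(I\cap(\Lambda^{-1/2},\Lambda^{1/2})\big)$ gives
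$$p_j\,\big|\mathbb P[Y_j\in I]-\mathbb P[R_jZ\in I]\big|\le\eta:=\epsilon+2/D .\tag{9}$$

*Step 3: the first $K$ components.* Take $I=(0,\infty)$ and $j\le K$. Then (9) reads
$$\Big|\Phi\big(\theta_j\sqrt{K/(aD)}\big)-\tfrac12\Big|\le3K\eta=o(1).$$
Hence $\theta_j^2/D\le CK\eta^2$. Summing over $j$ gives $b\le CK^2\eta^2$.

*Step 4: the last two components.* Take $I=(0,1]$ and put $\psi(x)=\Phi(x^{-1/2})-\frac12$. The second derivative of $\psi$ is bounded on $(0,\infty)$, so
$$\mathbb P[R_jZ\in I]=\mathbb E\,\psi(R_j^2)=\psi(\mathbb ER_j^2)+O(1/D).$$
Here $\mathbb ER_{K+1}^2=1$ and $\mathbb ER_{K+2}^2=1+K/D$. Since $\psi'\le-c$ on $[1/8,8]$, (9) yields
$$|a-1|\le C\eta,\qquad|a+b-1-K/D|\le C\eta .$$

Steps 3 and 4 give $K/D\le C\eta+CK^2\eta^2$. As $K=\lceil D^{1/3}\rceil$, this forces $\eta\ge cD^{-2/3}$. The same bound follows for $\epsilon$ when $D$ is large. ∎

The example can also be given mean zero, by mixing in a suitably shifted Gaussian with weight $1/D$. This changes $1/N$ and every discrepancy by $O(1/D)$.

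### 3.7 Wasserstein distance

Now let $d=1$ and $D\ge2$, and write $\theta$ for $\Theta$. On the line, $W_1$ is the $L^1$ distance between distribution functions.

Assume $X$ has finite second moments, and rescale it so that $\mathbb ER^2=1$. Then $\lambda_{max}\ge1$, so
$$\kappa:=\sqrt{\lambda_{max}/(DN)}\ge1/D .$$
Since $\mathbb E[R^2UU^T]\preceq(\lambda_{max}/D)I_D$, Cauchy–Schwarz gives
$$\mathbb E[R\,UU^T]\preceq\kappa I_D.\tag{10}$$

Let $\mathcal E$ be the event $1/D\le R\le D$, and define
$$f_y(r,z)=\mathbf 1(1/D\le r\le D,\ rz\le y).$$
With $\xi_y=(y-R\langle\theta,U\rangle)/(R\sqrt s)$, we have $H_t(f_y;\theta)=\mathbb E[\mathbf 1_{\mathcal E}\Phi(\xi_y)]$, and so
$$\nabla H_t(f_y)=-\frac1{\sqrt s}\,\mathbb E[\mathbf 1_{\mathcal E}\,\varphi(\xi_y)U],\qquad\nabla^2H_t(f_y)=\frac1s\,\mathbb E[\mathbf 1_{\mathcal E}\,\varphi'(\xi_y)UU^T].\tag{11}$$
Run the walk $\theta_t$ until time $T=1-D^{-2}$, steered by
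$$\Gamma=D^4\int_{-D}^D\nabla H_t(f_y)\nabla H_t(f_y)^T\,dy .$$

This matrix may have full rank. But the Gaussian smoothing blurs nearby half-lines together, so few directions are appreciably damped. The following lemma is proved in the appendix.

**Lemma 9** *For $t\le T$, we have $\mathbb E_\Theta\operatorname{tr}\Pi(t,\theta_t)\le Cs^{-1/2}(\ln D)^{5/2}$.*

**Theorem 10** *Let $X\in\mathbb R^D$, with $D\ge2$, have finite second moments and $\mathbb P[X=0]=0$. Then some $\theta\in\mathbb R^D$ satisfies*
$$W_1(F_\theta,\overline F)\le C\sqrt{\frac{\lambda_{max}}{DN}}\,(\ln D)^{7/2}.$$

*Proof.* Both sides scale linearly with $X$, so we may use the normalization above. We show that the bound holds in expectation for $\theta=\theta_T$, starting with the two terms of (6).

*The martingale.* Since $Q\Gamma Q=\Pi\preceq I_D$,
$$\int_{-D}^D\mathbb E_\Theta M_T(f_y)^2\,dy=D^{-4}\,\mathbb E_\Theta\int_0^T\operatorname{tr}\Pi\,dt\le D^{-3}.$$
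By Cauchy–Schwarz, $\mathbb E_\Theta\int_{-D}^D|M_T(f_y)|\,dy\le\sqrt2/D$.

*The drift.* We have $\int_{\mathbb R}|\varphi'(\xi_y)|\,dy=2\varphi(0)R\sqrt s\le R\sqrt s$. So (10) and (11) give
$$\int_{\mathbb R}\big|\operatorname{tr}(\Pi\nabla^2H_t(f_y))\big|\,dy\le\frac{\mathbb E[R\,U^T\Pi U]}{\sqrt s}\le\frac{\kappa\operatorname{tr}\Pi}{\sqrt s}.$$
By Lemma 9, the expectation of the right side is at most $C\kappa(\ln D)^{5/2}/s$. Integrating over $D^{-2}\le s\le1$ and adding the martingale term yields
$$\mathbb E_\Theta\int_{-D}^D|H_T(f_y;\theta_T)-\overline H(f_y)|\,dy\le C\kappa(\ln D)^{7/2}.\tag{12}$$

*Removing the smoothing and truncation.* Put $Y=R(\langle\theta_T,U\rangle+Z/D)$ and $Y'=RZ$. The law of $Y$ is within $1/D$ of $F_{\theta_T}$ in $W_1$. Its distance from $\overline F$ is
$$\int_{\mathbb R}\big|\mathbb P[Y\le y]-\mathbb P[Y'\le y]\big|\,dy .$$
We split this integral into three contributions.

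- The event $\mathcal E^c$ contributes at most $\mathbb E[\mathbf 1_{\mathcal E^c}|Y-Y'|]$. By Lemma 3, its mean over the walk is at most $2\,\mathbb E[R\,\mathbf 1_{\mathcal E^c}]\le4/D$.
- On $\mathcal E$, the range $|y|>D$ contributes at most $\mathbb E(|Y|-D)_++\mathbb E(|Y'|-D)_+\le\mathbb E[Y^2+Y'^2]/D$. Its mean over the walk is at most $3/D$.
- What remains is the integral in (12).

Since $\kappa\ge1/D$, the theorem follows. ∎

## 4 Appendix: proof of Lemma 9

Fix $t\le T$, and put $A=\sqrt{14\ln D}$ and $n=\lceil4\log_2D\rceil$. We show that the gradients $\nabla H_t(f_y)$ lie close to a subspace of small dimension.

**A space of piecewise polynomials.** There are $O(\ln D)$ integers $j$ for which $[2^j,2^{j+1})$ meets $[1/D,D]$. For each one, cover $[-2^{j+2}A,\,2^{j+2}A]$ by $O(A/\sqrt s)$ disjoint intervals of length $2^j\sqrt s$. Let $\mathcal P$ be spanned by the functions that are polynomials of degree less than $n$ on one of these intervals and zero elsewhere. Then
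$$\dim\mathcal P\le Cs^{-1/2}(\ln D)^{5/2}.$$

**Approximating one bump.** Let $r\in[2^j,2^{j+1})$ for one of these $j$, and let $|x|\le A$. We claim that
$$y\mapsto\varphi\Big(\frac{y-rx}{r\sqrt s}\Big)$$
is uniformly within $D^{-4}$ of a member of $\mathcal P$.

Outside the intervals belonging to $j$, we have $|y|\ge2rA$. The argument of $\varphi$ then has absolute value at least $A$, so the function is at most $e^{-A^2/2}=D^{-7}$.

On each of those intervals, the argument stays within $1/2$ of its value at the midpoint. Fourier inversion gives
$$\|\varphi^{(n)}\|_\infty\le\mathbb E|Z|^n\le\sqrt{(2n-1)!!}\le n!\,.$$
So the Taylor polynomial of degree $n-1$ at the midpoint has error at most $2^{-n}\le D^{-4}$. This proves the claim.

**Averaging over the data.** Fix $\theta$ and let $q(\theta)=\mathbb P[|\langle\theta,U\rangle|>A]$. Substitute these approximations into (11), with $r=R$ and $x=\langle\theta,U\rangle$, on the event $|x|\le A$. Their coefficients are bounded measurable functions of $(r,x)$, so we may integrate. If $(p_k)$ is a basis of $\mathcal P$, we obtain vectors $w_k\in\mathbb R^D$, independent of $y$, such that
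$$\Big\|\nabla H_t(f_y)-\sum_kp_k(y)w_k\Big\|\le\frac{D^{-4}+q(\theta)}{\sqrt s}\le D\big(D^{-4}+q(\theta)\big).$$

Let $S$ be the span of the $w_k$. Compute the trace of $\Pi$ using $\Pi\preceq I$ on $S$ and $\Pi\preceq\Gamma$ on $S^\perp$:
$$\begin{aligned}
\operatorname{tr}\Pi&\le\dim\mathcal P+D^4\int_{-D}^D\operatorname{dist}\big(\nabla H_t(f_y),S\big)^2dy\\
&\le\dim\mathcal P+4D^7\big(D^{-8}+q(\theta)\big).
\end{aligned}$$
Finally, Lemma 3 gives $\mathbb E_\Theta\,q(\theta_t)\le2e^{-A^2/2}=2D^{-7}$. Hence $\mathbb E_\Theta\operatorname{tr}\Pi\le\dim\mathcal P+12$, as required. ∎
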